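# Linear hyperspectral unmixing with adversarial pixels: optimal error in polynomial time for Dirichlet abundances

Claude

*Autonomous unpublished manuscript*

**Abstract:** Volume-regularized models for linear hyperspectral unmixing (LHU) can be ruined by one bad pixel. We study scenes in which an adversary replaces a fraction $\epsilon$ of the pixels. Before the replacement, the pixels are noise-free mixtures of $p$ endmembers with symmetric Dirichlet abundances of known concentration $\alpha\in(0,1]$. For $\epsilon$ below a constant that depends only on $\alpha$, we give a polynomial-time method that needs $\tilde O(p^2/\epsilon)$ pixels. It recovers the endmember matrix with relative error $O(\epsilon^{1/\alpha})$ and the pixel distribution with total variation error $O(\epsilon)$. Both errors are optimal up to constants that depend only on $\alpha$. No pure pixel, initial guess or bound on the condition number is required. The case $\alpha=1$ robustly learns an arbitrary simplex from uniform samples.

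**Keywords:** linear hyperspectral unmixing; adversarial outliers; simplex learning; robust gradient method; minimax error

**Mathematics Subject Classification:** 62F35, 65K10, 68Q32, 68U10

## 1. Introduction

A hyperspectral pixel usually covers several materials, and linear hyperspectral unmixing (LHU) estimates their spectra [1]. Let $M=[m_1,\dots,m_p]\in\mathbb R^{B\times p}$ contain the endmembers, and let $\mathcal S_p$ be the probability simplex. The linear model is
$$y_i=Ms_i,\qquad s_i\in\mathcal S_p,\qquad i=1,\dots,n. \tag{1.1}$$
After reducing the dimension to $p$ by principal components analysis (PCA), Zhang and Xu [2] estimate $Q=M^{-1}$ by minimizing
$$\psi(Q)=\frac12\sum_{i=1}^n\operatorname{dist}^2(Qy_i,\mathcal S_p)-\lambda\log|\det Q|. \tag{1.2}$$
They prove, under conditions on the iterates, that a stochastic adaptive moments method approaches stationarity.

Real scenes contain pixels that violate (1.1) [3], and stationarity then says little about the endmembers. Let $\varrho_i$ be the residual of the projection of $Qy_i$ onto $\mathcal S_p$. At a stationary point,
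$$\lambda p=\sum_i\varrho_i^\top Qy_i\ge\sum_i\big(|\varrho_i|^2-|\varrho_i|\big),\qquad\text{so}\qquad \|Q^{-1}\|_2\ge\frac{|y_1|}{2+\sqrt{\lambda p+n}}.$$
Thus one pixel can make every stationary point arbitrarily inaccurate.

We ask how accurately the endmembers can be computed when a fraction $\epsilon$ of the pixels is arbitrary. We use symmetric Dirichlet abundances with known concentration $\alpha\le1$, which include the uniform distribution. These scenes are heavily mixed: for large $p$ and polynomial $n$, all abundances are $O(\log p/p)$ with high probability. For noise-free uncorrupted pixels, Theorems 4.1 and 5.1 establish three facts.

1. A polynomial-time method tolerates a fraction of adversarial pixels that does not depend on $p$, $B$ or $M$.
2. Its relative endmember error is $O(\epsilon^{1/\alpha})$, and its total variation error is $O(\epsilon)$. No estimator improves either order, whatever its running time or sample size.
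3. It needs only $\tilde O(p^2/\epsilon)$ pixels, where $\tilde O$ hides logarithmic factors.

The minimum-volume criterion is known to identify the endmembers without pure pixels [4] and to be stable when every pixel is perturbed slightly [5]. Methods that accommodate outliers appear in [3, 6], without a polynomial-time recovery guarantee against an adversary. For uniform abundances and no outliers, Anderson, Goyal and Rademacher [7] gave a polynomial-time method. Its sample size is recorded as $O(p^{22})$ in [8], where an improvement is listed as open. Najafi et al. [9] obtained $\tilde O(p^2/\epsilon)$ samples for accuracy $\epsilon$, also without outliers, by an estimator that is not known to be efficient.

The closest robust results concern independent component analysis. Sum-of-squares methods estimate each direction to within a power of $\epsilon$ [10], but these errors can accumulate over the $p$ facets. Jia, Kothari and Vempala [11] reached total variation error $O(\epsilon)$ for affine images of the uniform cube, with a sum-of-squares initialization and polynomially many samples. To our knowledge, no such guarantee was available for simplices.

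Several ingredients come from earlier work: random rescaling [7], spectral filtering [12], Gaussian tensor contraction [13, 14], and localization to shrinking slabs [15]. Robust facet gradients and the use of pairwise intersections appear in [11]. The main new step is a pruning rule that compares facets across different scales. Together with a one-step facet correction, it bounds the total error of all facets without detecting which ones were attacked, and it can be analyzed at nearly quadratic sample size.

Section 2 constructs rough facets, and Section 3 refines them. Section 4 contains the recovery analysis, Section 5 proves the lower bound, and Section 6 concludes.

We write $|\cdot|$ for the Euclidean norm or the cardinality of a set, and $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. The law of $Ms$ with $s\sim\operatorname{Dir}(\alpha,\dots,\alpha)$ is $P_M$, and $d_{\rm TV}$ is total variation distance. The failure probability is $\delta\in(0,1/2)$, and $\ell=\log(n/\delta)$. The algorithms use two large constants $L$ and $K$ that depend only on $\alpha$.

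## 2. The filtered moments method

Draw independent variables $\xi_i\sim\operatorname{Gamma}(p\alpha,1)$ and lift the observed pixels to
$$\bar y_i=\xi_i\begin{pmatrix}y_i\\1\end{pmatrix}.\qquad\text{Put}\quad \bar M=\begin{pmatrix}M\\ \mathbf 1^\top\end{pmatrix},\qquad x^{(i)}=\xi_is_i. \tag{2.1}$$
An uncorrupted pixel satisfies $\bar y_i=\bar Mx^{(i)}$, and the coordinates of $x^{(i)}$ are independent $\operatorname{Gamma}(\alpha,1)$ variables.

For weights $w_i\in[0,1]$, let $\mathbb E_w$ be the normalized weighted average over the lifted pixels. To *downweight with scores* $\tau_i\ge0$ means to set
$$w_i\leftarrow w_i(1-\tau_i/\tau_{\max}),\qquad \tau_{\max}=\max_{w_i>0}\tau_i. \tag{2.2}$$
This makes at least one more weight zero. If the uncorrupted pixels contribute at most half of $\sum_iw_i\tau_i$, they lose no more weight than the outliers do.

**Algorithm 1. Filtered moments method.**

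*Input:* $y_1,\dots,y_n$, $p$, $\alpha$, $\delta$.

1. Form the lifted pixels and set all $w_i=1$.
2. Let $\mathcal V$ be the affine hull of the lifted pixels of positive weight, and let $d=\dim\mathcal V$. Compute an affine map $z:\mathbb R^{B+1}\to\mathbb R^d$ with $\mathbb E_wz=0$ and $\mathbb E_wzz^\top=I$.
3. Maximize $\mathbb E_w(z^\top Hz-\operatorname{tr}H)^2$ over symmetric $H$ with $\|H\|_F=1$. If the maximum exceeds $L$, downweight with the scores $(z^\top Hz-\operatorname{tr}H)^2$ and return to step 2.
4. Put $T(u)=\mathbb E_w[(u^\top z)zz^\top]$. For each of $\lceil Lp^2\ell\rceil$ independent standard Gaussian vectors $g$, record both signs of a unit eigenvector for the largest eigenvalue of $T(g)$.
5. Scan the recorded vectors in decreasing order of $u^\top T(u)u$. Keep a vector if its distance from each one already kept is at least one. Stop after keeping $u_1,\dots,u_p$.

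*Output:* $\mathcal V$, $z$, and the affine functions $f_j^0=\alpha+\sqrt\alpha\,u_j^\top z$.

Step 3 is an eigenvalue problem. Steps 2 and 3 take the place of PCA.

## 3. The multiscale facet method

The functions $f_j^0$ approximate equations of the $p$ facets. We refine them using pixels in thinner and thinner slabs. Put
$$\phi=\begin{pmatrix}1\\z\end{pmatrix},\qquad r_k=K^{-2}2^{-k},\qquad \nu_k=\frac{r_k^\alpha}{\Gamma(\alpha+1)},$$
and let $N$ be the first integer with $r_N^\alpha\le\epsilon/p$. The number $\nu_k$ approximates the probability that a given coordinate of $x^{(i)}$ is at most $r_k$.

**Algorithm 2. Multiscale facet method.**

*Input:* the lifted pixels, the output of Algorithm 1, and $\epsilon$.

Set $\mathcal I=\{i:\bar y_i\in\mathcal V\}$. For $k=0,\dots,N-1$, perform the following steps.

1. Form the slabs $S_j^k=\{\bar y\in\mathcal V:|f_j^k(\bar y)|\le r_k\}$.
2. While some cell $S_j^k\cap S_{j'}^{k'}$ with $j\ne j'$ and $k'\le k$ contains more than $L\nu_k\nu_{k'}n$ pixels of $\mathcal I$, delete all these pixels from $\mathcal I$. Call the resulting set $\mathcal I_k$.
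3. For each $j$, give fresh weights $w_i=1$ to the pixels of $\mathcal I_k$ in $S_j^k$, and weight zero to all others. While
$$G=\frac1{\nu_kn}\sum_iw_i\phi(\bar y_i)\phi(\bar y_i)^\top$$
has $\|G\|_2>L$, downweight with the scores $(u^\top\phi)^2$, where $u$ is a leading unit eigenvector. Let $\theta$ be the first column of the final $G$, with first entry $\theta_0$, and set
$$f_j^{k+1}=f_j^k+\frac{r_k}{\alpha}\big(\theta^\top\phi-\alpha\theta_0-1\big). \tag{3.1}$$

*Output:* the matrix $\hat M$ of vertices of
$$\big\{y:\ (y,1)\in\mathcal V,\ \ f_j^N(p\alpha y,\,p\alpha)\ge0\text{ for all }j\big\}. \tag{3.2}$$

If a step of either algorithm is undefined, or (3.2) is not a simplex, the method reports failure.

Without filtering, $-\nu_k\theta$ is the gradient of the truncated hinge penalty $\frac1n\sum_i\min\{(r_k-f(\bar y_i))_+,2r_k\}$ with respect to the coefficients of $f$. This term pushes the facet outward, like the data term in (1.2). The other terms in (3.1) push it inward, like the volume term. Step 2 prevents the same outliers from displacing many facets at once.

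## 4. Recovery analysis

**Assumption 4.1 (Scene).** *The $p\ge2$ columns of $M$ are affinely independent. The vectors $s_i$ are independent with law $\operatorname{Dir}(\alpha,\dots,\alpha)$, where $0<\alpha\le1$. After inspecting the pixels $Ms_i$, an adversary replaces at most $\epsilon n$ of them by arbitrary vectors. The numbers $p$, $\alpha$ and $\epsilon$ are known.*

**Assumption 4.2 (Sample size).** *We have $0<\epsilon\le\epsilon_0$ and $n\ge C_0p^2\ell^5/\epsilon$.*

We choose $L$ large, then $K$ large, and finally $\epsilon_0$ small and $C_0\ge K^6$ large, all depending only on $\alpha$. Constants denoted by $C$, $c$ or $O(\cdot)$ may depend on $\alpha$ and $L$, but not on $K$, $\epsilon_0$ or $C_0$. Whenever $L$ is required to exceed a constant, that constant is independent of $L$. Both assumptions hold throughout this section.

Let $\mathcal G$ index the pixels that were not replaced. We regard functions of $\bar y$ as functions of $x$ through $\bar y=\bar Mx$. The symbols $\mathbb E,\mathbb P$ refer to $x$ with independent Gamma coordinates, and $\|f\|=(\mathbb Ef^2)^{1/2}$. The symbols $\mathbb E_n,\mathbb P_n$ refer to the full original sample $x^{(1)},\dots,x^{(n)}$.

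Put $\zeta=(x-\alpha\mathbf 1)/\sqrt\alpha$ and $\kappa=\mathbb E\zeta_j^3=2/\sqrt\alpha$. Independence and Bernstein's inequality give
$$\operatorname{Var}(\zeta^\top H\zeta)\le C\|H\|_F^2,\qquad \mathbb P(|g|>t\|g\|)\le2e^{-ct}\quad\text{for affine }g. \tag{4.1}$$
In particular, the $L^4$ and $L^6$ norms of an affine $g$ are at most $C\|g\|$. Since $\alpha\le1$, the Gamma density is decreasing, and
$$\mathbb P(x_j\in J)\le t^\alpha/\Gamma(\alpha+1)\quad\text{for every interval $J$ of length $t$}. \tag{4.2}$$

**Lemma 4.1 (Sample properties).** *Put $\omega=p\ell^4/n$. With probability at least $1-\delta/2$, the following hold simultaneously.*

*(1) For all polynomials $f,g$ of degree at most two, $|\mathbb E_nfg-\mathbb Efg|\le\sqrt\epsilon\,\|f\|\|g\|$.*

*(2) For every intersection $S$ of at most three half-spaces and every affine $g$ with $\|g\|=1$,*
$$|\mathbb E_n[g1_S]-\mathbb E[g1_S]|\le C\big(\sqrt{\mathbb P(S)\omega}+\omega\big),\qquad \mathbb E_n[g^21_S]\le2\mathbb E[g^21_S]+C\omega.$$

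*(3) For any $pN$ slabs and any union $\mathcal U$ of their pairwise intersections, $\mathbb P_n(\mathcal U)\le2\mathbb P(\mathcal U)+\epsilon$.*

*(4) Every set $A=\{x_j\le t,\ x_{j'}\le t'\}$ satisfies $\mathbb P_n(A)\le2\mathbb P(A)+\epsilon/p^2$.*

*Proof.* We use a fixed number of events, and choose the constants so that each fails with probability at most $\delta/20$. First, all sample coordinates are at most $C\ell$.

Let $\Phi$ be the orthonormal basis of the polynomials of degree at most two formed by products of univariate orthonormal polynomials. On $\{\max_jx_j\le C\ell\}$ we have $|\Phi|^2\le Cp^2\ell^4$. The complement of this set contributes at most $1/n$ to $\mathbb E|\Phi|^2$. The matrix Bernstein inequality [16, Theorem 6.1.1] therefore gives
$$\|\mathbb E_n\Phi\Phi^\top-I\|_2\le C\sqrt{p^2\ell^5/n}\le\sqrt\epsilon,$$
which is (1).

Next we use the relative Vapnik–Chervonenkis inequality [17, Theorem 5.1]. Suppose a class of sets has at most $m$ traces on any $2n$ points, and put $\beta=\log(160m/\delta)/n$. With probability at least $1-\delta/20$, all its members satisfy
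$$|\mathbb P_n(A)-\mathbb P(A)|\le2\sqrt{\mathbb P(A)\beta}+4\beta,\qquad \mathbb P_n(A)\le2\mathbb P(A)+5\beta. \tag{4.3}$$
For (4), $m\le p^2(2n+1)^2$. For (3), $m\le(2n+1)^{2(p+1)pN}2^{(pN)^2}$ and $N\le C\ell$, so $\beta\le Cp^2\ell^2/n$. Both claims follow.

For intersections of at most four half-spaces, $\beta\le Cp\ell/n$. Choose $\Lambda=C\ell$ so that $\mathbb E[g^21_{|g|>\Lambda}]\le1/n$ for every affine $g$ of norm one. Integrating (4.3) over level sets proves (2) with $g$ clipped to $[-\Lambda,\Lambda]$.

It remains to bound the empirical tail. By (4.3), at most $Cp\ell$ sample points have $|g|>\Lambda$. A $q\times p$ matrix with independent centered entries bounded by $C\ell$ has norm at most $C\ell(\sqrt q+\sqrt p+t)$ with probability at least $1-2e^{-t^2}$ [18, Theorem 4.4.5]. Apply this to the sample vectors $\zeta^{(i)}$, with coordinates clipped at $C\ell$ and recentered. The clipping leaves the sample unchanged, and the recentering moves each entry by at most $1/n$. Take $t^2=Cp\ell^2$ and a union bound over all sets of at most $Cp\ell$ rows. Every such submatrix has squared norm at most $Cp\ell^4$. Hence $\mathbb E_n[g^21_{|g|>\Lambda}]\le C\omega$, which completes (2). $\square$

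From now on we work on this event. Its bounds are uniform, so they apply to functions and slabs that depend on the data.

**Lemma 4.2 (Subspace and moments).** *When the loop in Algorithm 1 ends, $\mathcal V=\operatorname{range}\bar M$ and $z=U\zeta+b$. For some orthogonal matrix $O=[o_1,\dots,o_p]$,*
$$\|U-O\|_2+|b|\le C\sqrt\epsilon, \tag{4.4}$$
$$\Big\|T(u)-\kappa\sum_j(o_j^\top u)o_jo_j^\top\Big\|_F\le C\epsilon^{1/4}|u|\quad\text{for all }u. \tag{4.5}$$

*Proof.* We show by induction that the pixels in $\mathcal G$ have lost no more weight than the outliers. When this holds, the measure $\gamma$ with mass $w_i/n$ at $\bar y_i$, $i\in\mathcal G$, has total mass at least $1-2\epsilon$. It is dominated both by the weighted law and by $\mathbb P_n$.

For affine $g$, Lemma 4.1(1) and (4.1) give
$$\mathbb E_wg^2\ge\int g^2d\gamma\ge\mathbb E_ng^2-\sqrt{2\epsilon\,\mathbb E_ng^4}\ge\tfrac12\|g\|^2. \tag{4.6}$$
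For $f$ of degree at most two, apply Cauchy–Schwarz to the parts of the two laws outside $\gamma$, and use Lemma 4.1(1). This yields
$$\Big|\int(f-\mathbb E_wf)d\gamma\Big|\le\sqrt{2\epsilon\operatorname{Var}_wf},\qquad \Big|\int(f-\mathbb Ef)d\gamma\Big|\le3\sqrt{\epsilon\operatorname{Var}f}.$$
Therefore
$$|\mathbb E_wf-\mathbb Ef|\le C\sqrt\epsilon\,\big(\sqrt{\operatorname{Var}_wf}+\sqrt{\operatorname{Var}f}\big). \tag{4.7}$$

Write the current map as $z=U\zeta+b$. By (4.6), $\|U\|_2,|b|\le\sqrt2$. Thus $f=z^\top Hz-\operatorname{tr}H$ has $\operatorname{Var}f\le C$ when $\|H\|_F=1$. Put $\sigma^2=\mathbb E_wf^2$. Since $\mathbb E_wf=0$, (4.7) gives
$$\int f^2d\gamma\le2\mathbb Ef^2\le C+C\epsilon\sigma^2.$$
The total $\frac1n\sum_iw_if(\bar y_i)^2$ is at least $(1-2\epsilon)\sigma^2$. If $\sigma^2>L$, the pixels in $\mathcal G$ contribute at most half of it. This completes the induction.

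At termination, apply (4.7) to $u^\top z$ and $(u^\top z)^2$ for unit $u$. We obtain $|b|+\|UU^\top-I_d\|_2\le C\sqrt\epsilon$, so $d\le p$. By (4.6), every affine function vanishing on $\mathcal V$ vanishes on the $p$-dimensional space $\operatorname{range}\bar M$. Hence the two spaces coincide. The polar factor $O$ of $U$ satisfies (4.4).

Finally, let $g=u^\top z$ with $|u|=1$, and let $f$ be as above for any symmetric $H$ with $\|H\|_F=1$. Under both the weighted law and $\mathbb P_n$, the second moment of $f$ and the fourth moment of $g$ are at most $C$. By Hölder's inequality, the parts outside $\gamma$ contribute at most $C\epsilon^{1/4}$ to the mean of $fg$. With Lemma 4.1(1),
$$\langle T(u),H\rangle=\mathbb E_wfg=\mathbb Efg+O(\epsilon^{1/4})=\kappa\sum_j(U^\top HU)_{jj}(U^\top u)_j+O(\epsilon^{1/4}).$$
The terms containing $b$ are $O(\sqrt\epsilon)$. By Cauchy–Schwarz, replacing $U$ by $O$ also changes the sum by $O(\sqrt\epsilon)$. This proves (4.5). $\square$

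**Lemma 4.3 (Rough facets).** *With probability at least $1-\delta/2$ over the Gaussian vectors, after relabeling, $\|f_j^0-x_j\|\le C\epsilon^{1/8}$ for all $j$.*

*Proof.* Let $E(u)$ be the error matrix in (4.5), so that $\|E(u)\|_F\le\eta|u|$ with $\eta=C\epsilon^{1/4}$. It comes from a symmetric tensor. Hence $E(o_m)u=E(u)o_m$ and $\|\sum_mE(o_m)^2\|_2\le\eta^2$.

Fix $j$, write $g=\sum_mg_mo_m$, and put $t=\sqrt{2\log(8p)}$. The bound for Gaussian matrix series [16, Theorem 4.1.1] gives
$$\Pr\Big(\Big\|\sum_{m\ne j}g_mE(o_m)\Big\|_2>\eta t\Big)\le2pe^{-t^2/2}=\tfrac14.$$
Also $\max_{m\ne j}|g_m|\le t$ with probability at least $3/4$. Independently of these two events, $g_j\ge1.2t$ with probability at least $cp^{-2}$.

When all three bounds hold, the unperturbed matrix has spectral gap at least $\kappa g_j/6$, and the perturbation has norm at most $2\eta g_j$. One recorded vector is then within $C\eta$ of $o_j$. For large $L$, this occurs in some trial for every $j$, with probability at least $1-\delta/2$.

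These vectors satisfy $u^\top T(u)u\ge\kappa-C\eta$. Conversely, every unit vector with such a score has
$$\max_mo_m^\top u\ge\sum_m(o_m^\top u)^3\ge1-C\eta,$$
so it is within $C\sqrt\eta$ of some $o_m$. Step 5 therefore keeps exactly one vector near each $o_m$. The claim follows from (4.4) and $x_j=\alpha+\sqrt\alpha\,\zeta_j$. $\square$

We also work on this event from now on. For affine $g$, let $D_jg$ be the function obtained by setting $x_j=0$. Then
$$g=ax_j+D_jg,\qquad |a|+\|D_jg\|\le C\|g\|.$$
We measure the error of facet $j$ by $\|D_jf_j^k\|$.

By (4.4), $\|\mathbb E\phi\phi^\top-I\|_2\le C\sqrt\epsilon$. The vector $\theta$ in (3.1) always satisfies $|\theta|\le\|G\|_2\le L$. Thus, whatever the adversary does,
$$\|f_j^{k+1}-f_j^k\|\le Cr_k,\qquad \|f_j^k-x_j\|\le CK^{-2}. \tag{4.8}$$
In particular, the coefficient of each coordinate in $f_j^k-x_j$ is at most $1/4$ in absolute value.

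**Lemma 4.4 (Cost of pruning).** *Step 2 of Algorithm 2 deletes at most $4\epsilon n$ pixels over all levels.*

*Proof.* Consider a cell $S_j^k\cap S_{j'}^{k'}$ with $j\ne j'$ and $k'\le k$. Fix all coordinates except $x_j$ and $x_{j'}$. By (4.8), the section of the cell is a parallelogram of diameter at most $Cr_{k'}$. For fixed $x_{j'}$, it confines $x_j$ to an interval of length at most $Cr_k$. By (4.2), the cell has probability at most $C\nu_k\nu_{k'}\le L\nu_k\nu_{k'}/4$.

Let $m$ be the number of deleted pixels and $\mathcal U$ the union of the emptied cells. Each deletion removes at least $4n$ times the probability of its cell, and no pixel is removed twice. Hence $m\ge4n\mathbb P(\mathcal U)$. Lemma 4.1(3) gives
$$m\le\epsilon n+n\mathbb P_n(\mathcal U)\le2\epsilon n+m/2.\qquad\square$$

Let $a_j^k$ be the number of outliers of $\mathcal I_k$ in $S_j^k$. Let $b_j^k$ be the number of indices $i\notin\mathcal G\cap\mathcal I_k$ with $\bar Mx^{(i)}\in S_j^k$. These count the points added to the slab and the original points missing from it. Call level $k$ *reliable for $j$* if
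$$a_j^k+b_j^k\le K^{-4}\nu_kn.$$
The next lemma shows that a reliable level halves the error bound.

**Lemma 4.5 (One facet step).** *If $\|D_jf_j^k\|\le r_k/K$ and level $k$ is reliable for $j$, then $\|D_jf_j^{k+1}\|\le r_{k+1}/K$.*

*Proof.* Write $f,S,r,\nu$ for $f_j^k,S_j^k,r_k,\nu_k$, and put $v=D_jf$. Let $\pi$ be the conditional probability of $S$ given the coordinates other than $x_j$. By (4.2) and (4.8),
$$\pi\le C\nu,\qquad x_j\le2(r+|v|)\ \text{ on }S. \tag{4.9}$$
Consequently $\mathbb E[g^21_S]\le C\nu\|g\|^2$ for affine $g$.

We first compute the population step. Write $f=ax_j+v$, where $a=1+O(K^{-2})$. When $|v|\le r/2$, the slab is given by $0\le x_j\le(r-v)/a$, so
$$\pi/\nu=a^{-\alpha}(1-v/r)^\alpha(1+O(r)).$$
Put $h=1-\alpha v/r$. Using (4.9) when $|v|>r/2$, we obtain in all cases
$$|\pi/\nu-h|\le C(v^2/r^2+K^{-2}).$$
By (4.1) and (4.9), every affine $g$ therefore satisfies
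$$\nu^{-1}\mathbb E[g1_S]=\mathbb E[hD_jg]+O(K^{-2}\|g\|).$$
Since $h$ does not involve $x_j$ and $\mathbb Ex_j=\operatorname{Var}x_j=\alpha$,
$$\mathbb E[hD_jg]=\mathbb E[gR],\qquad R:=h-(x_j-\alpha)\mathbb Eh.$$
Here $\|R\|\le C$ and $\mathbb ER=\mathbb Eh$. Direct substitution gives
$$f+\frac r\alpha(R-\alpha\mathbb ER-1)=\Big(a-\frac r\alpha\mathbb Eh\Big)x_j. \tag{4.10}$$
Thus this ideal step removes the facet error completely.

We now compare (3.1) with (4.10). Since $\nu\ge\epsilon/p$, we have $\omega/\nu\le K^{-6}$. Lemma 4.1(2) gives
$$\big\|\nu^{-1}\mathbb E_n[\phi\phi^\top1_S]\big\|_2\le C\le L/2,\qquad \big|\nu^{-1}\mathbb E_n[\phi1_S]-\mathbb E[\phi R]\big|\le CK^{-2}.$$
By the first inequality, each downweighting in step 3 takes no more weight from $\mathcal G$ than from the outliers. The original slab sample therefore lacks total weight at most $a_j^k+b_j^k$, while the outliers retain weight at most $a_j^k$. After division by $\nu n$, both groups have second-moment matrices of norm at most $L$. Cauchy–Schwarz yields
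$$\big|\theta-\nu^{-1}\mathbb E_n[\phi1_S]\big|\le2\sqrt L\,K^{-2}.$$
Hence $|\theta-\mathbb E[\phi R]|\le CK^{-2}$. Since the entries of $\phi$ span the affine functions and $\mathbb E\phi\phi^\top=I+O(\sqrt\epsilon)$,
$$\|\theta^\top\phi-R\|+|\theta_0-\mathbb ER|\le CK^{-2}.$$
By (4.10), $\|D_jf_j^{k+1}\|\le CrK^{-2}\le r/(2K)$. $\square$

The algorithm does not know which levels are reliable. The following proposition shows that it does not need to.

**Proposition 4.1 (Total facet error).** *We have $\sum_{j=1}^p\|D_jf_j^N\|^\alpha\le CK^4\epsilon$.*

*Proof.* Let $\mathcal F$ be the set of facets with an unreliable level, and let $k_j$ be the first such level for $j\in\mathcal F$. Put
$$\Theta=\sum_{j\in\mathcal F}\nu_{k_j}.$$
Lemma 4.3 gives $\|D_jf_j^0\|\le r_0/K$. By Lemma 4.5, the bound $\|D_jf_j^k\|\le r_k/K$ holds for $k\le k_j$ if $j\in\mathcal F$, and for $k\le N$ otherwise. For $j\in\mathcal F$, (4.8) then gives $\|D_jf_j^N\|\le Cr_{k_j}$. Therefore
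$$\sum_j\|D_jf_j^N\|^\alpha\le C\Theta+\epsilon. \tag{4.11}$$

To bound $\Theta$, we use the following consequence of Cauchy–Schwarz for nonnegative integers $m_i$:
$$\sum_{i\in\mathcal D}m_i\le|\mathcal D|+\Big(|\mathcal D|\sum_im_i(m_i-1)\Big)^{1/2}. \tag{4.12}$$

First let $m_i$ count the $j\in\mathcal F$ with $i\in\mathcal I_{k_j}$ and $\bar y_i\in S_j^{k_j}$. A pixel counted for both $j$ and $j'$ belongs to $\mathcal I_{\max(k_j,k_{j'})}$. At that level, the cell $S_j^{k_j}\cap S_{j'}^{k_{j'}}$ passed the test in step 2. Hence $\sum_im_i(m_i-1)\le L\Theta^2n$. Applying (4.12) to the outliers gives
$$\frac1n\sum_{j\in\mathcal F}a_j^{k_j}\le\epsilon+\sqrt{L\epsilon}\,\Theta. \tag{4.13}$$

Next let $\mathcal D$ be the complement of $\mathcal G\cap\mathcal I_{N-1}$. The initial set $\mathcal I$ contains $\mathcal G$ by Lemma 4.2, so $|\mathcal D|\le5\epsilon n$ by Lemma 4.4. For $j\in\mathcal F$, put $v_j=D_jf_j^{k_j}$. The bounds (4.9) do not require reliability, and they give
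$$S_j^{k_j}\subset\{x_j\le4r_{k_j}\}\cup\big(S_j^{k_j}\cap\{|v_j|>r_{k_j}\}\big).$$
Since $\|v_j\|\le r_{k_j}/K$, (4.9) and the sixth-moment bound show that the second set has probability at most $CK^{-6}\nu_{k_j}$. Its empirical probability obeys the same bound, by Lemma 4.1(2) with $g=1$.

Now let $m_i$ count the $j\in\mathcal F$ with $x_j^{(i)}\le4r_{k_j}$. Independence, (4.2) and Lemma 4.1(4) give $\sum_im_i(m_i-1)\le(C\Theta^2+\epsilon)n$. By (4.12),
$$\frac1n\sum_{j\in\mathcal F}b_j^{k_j}\le C\epsilon+C\sqrt\epsilon\,\Theta+CK^{-6}\Theta. \tag{4.14}$$

Each level $k_j$ is unreliable, so (4.13) and (4.14) imply
$$K^{-4}\Theta\le C\epsilon+C(\sqrt\epsilon+K^{-6})\Theta.$$
By the choice of $K$ and $\epsilon_0$, the last term is at most $K^{-4}\Theta/2$. Hence $\Theta\le CK^4\epsilon$, and (4.11) finishes the proof. $\square$

It remains to pass from facets to vertices without losing a factor that depends on $p$.

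**Lemma 4.6 (From facets to endmembers).** *Let $V\in\mathbb R^{p\times p}$ have zero diagonal, and suppose that $\Delta=\sum_j\|(Vx)_j\|^\alpha$ is at most a small constant depending on $\alpha$. Then $\{Ms:\mathbf 1^\top s=1,\ (I+V)s\ge0\}$ is a simplex. Its vertex matrix $\hat M$, suitably ordered, satisfies*
$$\|\hat M-M\|_F\le C\Delta^{1/\alpha}\|M\|_2,\qquad d_{\rm TV}(P_{\hat M},P_M)\le C\Delta.$$

*Proof.* Put $\rho=\sum_j\|(Vx)_j\|\le\Delta^{1/\alpha}$. For $u\in\mathbb R^p$,
$$\|u^\top x\|^2=\alpha|u|^2+\alpha^2(\mathbf 1^\top u)^2.$$
Thus $\|V\|_F\le C\rho$. Let $q$ solve $(I+V)^\top q=\mathbf 1$. Then $(q-\mathbf 1)^\top x=-\sum_jq_j(Vx)_j$, which gives
$$|q-\mathbf 1|+|\mathbf 1^\top(q-\mathbf 1)|\le C\rho(1+|q-\mathbf 1|).$$
The left side is therefore at most $C\rho$, and $q>0$. The matrix $A=\operatorname{diag}(q)(I+V)$ satisfies $\mathbf 1^\top A=\mathbf 1^\top$ and $\|A-I\|_F\le C\rho$. The set in the statement is the simplex with vertex matrix $\hat M=MA^{-1}$. This proves the first bound.

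At the point $Ms$ with $s=x/\mathbf 1^\top x$, the ratio of the densities of $P_{\hat M}$ and $P_M$ is
$$J\prod_j\chi\big((Vx)_j/x_j\big),\qquad J=\det(I+V)\prod_jq_j^\alpha,\qquad \chi(t)=(1+t)^{\alpha-1}1_{t>-1}.$$
Since $\operatorname{tr}V=0$, the preceding bounds give $|J-1|\le C\rho$.

We have $(1-\chi(t))_+\le1$ for all $t$, and $(1-\chi(t))_+\le(1-\alpha)|t|$ for $|t|<1$. The variable $Z=|(Vx)_j|$ is independent of $x_j$. Given $Z$, the mean of $(1-\chi((Vx)_j/x_j))_+$ is thus at most
$$CZ^\alpha+C(1-\alpha)Z\int_Z^\infty t^{\alpha-2}dt\le CZ^\alpha,$$
where the integral term is absent if $\alpha=1$.

Total variation is the $P_M$-mean of the positive part of one minus the density ratio. For nonnegative numbers, $(1-\prod t_j)_+\le\sum(1-t_j)_+$. Jensen's inequality now gives $d_{\rm TV}\le C\rho+C\Delta\le C\Delta$. $\square$

**Theorem 4.1 (Recovery under adversarial contamination).** *For each $\alpha\in(0,1]$ there are positive constants $L,K,\epsilon_0,C_0,C_1$, depending only on $\alpha$, with the following property. Under Assumptions 4.1 and 4.2, with probability at least $1-\delta$, Algorithms 1 and 2 return $\hat M$ such that*
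$$\min_\Pi\|\hat M\Pi-M\|_F\le C_1\epsilon^{1/\alpha}\|M\|_2,\qquad d_{\rm TV}(P_{\hat M},P_M)\le C_1\epsilon, \tag{4.15}$$
*where $\Pi$ ranges over permutation matrices. The number of arithmetic operations, symmetric eigendecompositions, and Gamma or Gaussian draws is polynomial in $n$ and $B$, and all matrices have polynomial size.*

*Proof.* The events of Lemmas 4.1 and 4.3 hold together with probability at least $1-\delta$. Write $f_j^N=a_jx_j+v_j$ with $v_j=D_jf_j^N$ and $a_j\in[3/4,5/4]$. Write $x=\xi s$, where $\xi=\mathbf 1^\top x$ is independent of $s$ and has mean $p\alpha$.

At $y=Ms$, the $j$th inequality in (3.2) evaluates $f_j^N$ at $x=p\alpha s$. Multiplying this value by $\xi/(p\alpha)$ gives the linear function of $x$
$$a_jx_j+\frac{\xi}{p\alpha}\,\mathbb E[v_j\mid s].$$
Its second term has norm at most $(1+1/(p\alpha))^{1/2}\|v_j\|$. Divide by the total coefficient of $x_j$, which is at least $1/2$. The inequalities become $(I+V)s\ge0$, where $V$ has zero diagonal and $\|(Vx)_j\|\le C\|v_j\|$. Proposition 4.1 and Lemma 4.6 prove (4.15).

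There are $1+pN$ filtering loops, each with at most $n$ downweightings. There are $O(p^2\ell)$ Gaussian trials and at most $(pN)^2$ cells, each emptied at most once. Since $N\le C\ell$ and $p^2\ell^5\le n$, the total work is polynomial. $\square$

**Corollary 4.1 (Model error).** *Suppose instead that the pixels are independent draws from any law within total variation distance $\epsilon/2$ of $P_M$. Under the remaining assumptions, (4.15) holds with probability at least $1-2\delta$.*

*Proof.* Couple each pixel optimally with a draw from $P_M$. By Chernoff's bound, more than $\epsilon n$ pairs differ with probability at most $e^{-\epsilon n/6}\le\delta$. Apply Theorem 4.1. $\square$

**Remark 4.1 (Scope).** The theorem concerns Algorithms 1 and 2 in exact arithmetic. It makes no claim about minimizers of (1.2). The concentration must be known and common to all materials, and sensor noise is covered only to the extent allowed by Corollary 4.1. The constants have not been optimized, and we report no numerical experiments.

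## 5. Optimality of the error bounds

**Theorem 5.1 (Lower bound).** *For each $\alpha\in(0,1]$ there is $c_1>0$ such that the following holds for all $B=p\ge2$, all $n$ and all $0<\epsilon\le\epsilon_0$. No estimator satisfies either one of the inequalities (4.15), with $c_1$ in place of $C_1$, with probability at least $2/3$ in every scene allowed by Assumption 4.1.*

*Proof.* Let $e_j$ be the standard basis vectors. Consider the endmember matrices $I$ and $M'=I+t(e_1-e_2)e_2^\top$ for small $t>0$. Lemma 4.6, applied to $M'$ with $V=te_1e_2^\top$, gives $d_{\rm TV}(P_I,P_{M'})\le Ct^\alpha$. Choose $t=c\epsilon^{1/\alpha}$ so that this is at most $\epsilon/10$.

Given a sample from $P_I$, the adversary draws an optimally coupled sample from $P_{M'}$. It substitutes the second sample for the first whenever they differ in at most $\epsilon n$ positions. By Markov's inequality, this happens with probability at least $0.9$. The resulting data are therefore within total variation distance $0.1$ of an uncorrupted sample from $P_{M'}$.

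On the other hand, $\min_\Pi\|M'\Pi-I\|_F=\sqrt2\,t$ and $\|M'\|_2\le2$. The event that a pixel's first coordinate is less than $t$ times its second has probability zero under $P_{M'}$. Under $P_I$ it has probability $\mathbb P(x_1<tx_2)\ge ct^\alpha$. For small $c_1$ and either loss, the sets of successful outputs in the two scenes are thus disjoint. Their probabilities sum to at most $1.1<4/3$. $\square$

## 6. Conclusions

For noise-free symmetric Dirichlet mixtures with known concentration $\alpha\le1$, LHU can be solved in polynomial time despite a small constant fraction of adversarial pixels. With $\tilde O(p^2/\epsilon)$ pixels, the endmember error $O(\epsilon^{1/\alpha})$ and the total variation error $O(\epsilon)$ match the lower bounds, with constants independent of the dimension and the endmembers. Natural next questions are the treatment of unknown and unequal concentrations, the optimal error for $\alpha>1$, and the combination of outliers with noise in all bands.
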